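# On the Entropy Region of Quadratic Forms in Gaussian Random Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** The joint differential entropies of $n$ random vectors form a point of $\mathbb R^{2^n-1}$, and the closure of the set of all such points is the continuous entropy region. Shadbakht and Hassibi showed that jointly Gaussian random variables generate this region, as a closed convex cone, when $n=3$. Sun recently showed that they fail to do so for every $n\ge4$. We prove that quadratic forms in Gaussian random variables succeed for every $n$. It is enough to use random vectors each of whose coordinates is the sum of the squares of two members of one zero-mean, possibly degenerate, jointly Gaussian family. When the length of the vectors is unrestricted, their unnormalized entropy vectors are dense in the region and include every interior point exactly. Hence an information inequality holds in general as soon as it holds for this class. For $n\ge3$, some boundary points are not attained. The main step is the construction of a channel, of degree two in its input and in Gaussian noise, that reveals a prescribed finite-valued continuous function of an input from a compact set and almost nothing else.

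## I. Introduction

Many capacity problems for networks reduce to optimization over the entropy region. This region is unknown for four or more random variables, so it is useful to have structured families of distributions that fill it. For discrete random variables, quasi-uniform distributions [2] and distributions built from finite groups [3] do so, up to scaling and closure. Shadbakht and Hassibi [1] examined the natural continuous candidate, the vector-valued Gaussians. They proved that Gaussians generate the whole region for three variables and proposed studying them for four or more. It is now known that Gaussians are insufficient from four variables on [8]. One may then ask how far beyond them it is necessary to go.

Let $\mathcal N=\{1,\dots,n\}$ with $n\ge2$, and let $X_1,\dots,X_n$ be real random vectors with a joint density. For nonempty $s\subseteq\mathcal N$, write $h_s$ for the differential entropy of $X_s=(X_i)_{i\in s}$. If all the $h_s$ are finite, we call $(h_s)$ the *entropy vector* of $X$. We denote the closure of the set of all entropy vectors by $\Gamma_n^c$. It is a closed convex cone [5]. Logarithms are natural.

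Jointly Gaussian vectors are polynomials of degree one in independent standard Gaussians. We consider a small subclass of the polynomials of degree two.

**Definition 1.** Random vectors $Y_1,\dots,Y_n\in\mathbb R^T$ form a *Gaussian energy tuple* if all their joint differential entropies are finite and
$$
Y_{i,k}=U_{i,k}^2+V_{i,k}^2,\qquad i\in\mathcal N,\quad 1\le k\le T, \tag{1}
$$
where the $2nT$ real random variables $U_{i,k},V_{i,k}$ are zero-mean and jointly Gaussian. Their covariance matrix $R$ may be singular. We write $\mathcal E_n$ for the set of entropy vectors of all such tuples, with $T$ arbitrary.

Like a Gaussian tuple, an energy tuple is specified by a single positive semidefinite matrix. We show that $\mathcal E_n$ is dense in $\Gamma_n^c$ and contains its interior. Thus two is the least degree at which polynomials in Gaussians generate the entropy region for $n\ge4$. This follows from a stronger statement about distributions. Every finite-valued $n$-tuple can be converted to and from a suitable energy tuple, with arbitrarily small error, by operations performed separately on the $n$ components.

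Section II collects earlier results and identifies the ideas that we borrow. Section III states the main results and derives them from a theorem on quadratic channels. That theorem is proved in Section IV, with one estimate deferred to the Appendix. Section V relates the results to principal minors and lists what remains open.

## II. Some Known Results

The inequality $\sum_s\gamma_sh_s\ge0$ is *balanced* if $\sum_{s\ni i}\gamma_s=0$ for each $i$. The discrete and continuous problems are linked as follows.

**Theorem 1 (Chan [4]).** *A linear inequality holds on $\Gamma_n^c$ if and only if it is balanced and holds for the Shannon entropies of all finite-valued random variables.*

For Gaussians the situation is the following.

**Theorem 2 ([1], [5], [8]).** *The closed convex cone generated by the entropy vectors of $n$ jointly Gaussian vectors equals $\Gamma_n^c$ for $n\le3$ and is strictly smaller for $n\ge4$.*

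The first assertion is due to Shadbakht and Hassibi, and Chan, Guo and Yeung gave another proof. The second is due to Sun, and it refutes a conjecture recorded in [7]. Inverting the covariance matrix shows that Gaussians satisfy the dual of the Zhang–Yeung inequality [6], whereas general random variables do not. Sharp inequalities for four scalar Gaussians are obtained in [9].

It will be convenient to use the *total correlations*
$$
C_s(X)=D\Big(P_{X_s}\,\Big\|\,\prod_{i\in s}P_{X_i}\Big).
$$
When the entropies are finite, $C_s=\sum_{i\in s}h_i-h_s$. The same formula holds with Shannon entropies for finite-valued variables. Let $C(X)=(C_s(X))_{|s|\ge2}$. The map
$$
(h_s)\longmapsto\big((h_i)_{i\in\mathcal N},\,(C_s)_{|s|\ge2}\big) \tag{2}
$$
is an invertible linear change of coordinates. We use the standard fact that divergence is the limit of its values on increasing finite partitions that generate the Borel sets [10]. In our notation it reads as follows.

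**Lemma 1 (Quantization).** *If $C(X)$ is finite, then it is a limit of vectors $C(\xi)$ in which each $\xi_i$ is a finite-valued function of $X_i$.*

We write $\|P-Q\|=\sup_A|P(A)-Q(A)|$ for the total variation distance. It does not increase under a channel, it is subadditive over products, and it is lower semicontinuous under weak convergence.

Several ideas in our construction come from cryptography. Representing a function by a low-degree random map that reveals only its value is due to Ishai and Kushilevitz [11], who obtained degree three over finite fields. Splitting a sum by additive masks is the locality construction of [12]. The randomly shifted table in Section IV is the one-time truth table of [13]. The plan of reaching small statistical error from components that only occasionally behave well was suggested by [14]. The estimate in the Appendix is a second moment calculation for random signed sums, of the kind used in [15], [16]. We use no theorem from these papers.

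## III. Entropy Region of Gaussian Energy Tuples

### A. Main Results

**Theorem 3 (Entropy Region of Energy Tuples).** *For every $n\ge2$,*
$$
\operatorname{int}\Gamma_n^c\subseteq\mathcal E_n\qquad\text{and}\qquad\overline{\mathcal E_n}=\Gamma_n^c .
$$

No convex hull or scaling is taken here. The length $T$ depends on the point to be attained, and the entropies are not divided by $T$. If they are divided by $T$, as in [1], they still generate the closed convex cone $\Gamma_n^c$. Theorems 1 and 3 give at once:

**Corollary 1.** *A linear inequality holds for all Gaussian energy tuples if and only if it is balanced and holds for the Shannon entropies of all finite-valued random variables.*

The density assertion comes from the next theorem.

**Theorem 4 (Local Equivalence).** *Let $\xi_1,\dots,\xi_n$ be finite-valued and let $\varepsilon>0$. There is a Gaussian energy tuple $Y$ with the following properties.*

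1. *For some functions $D_i$, the law of $(D_i(Y_i))_i$ is within $\varepsilon$ of the law of $\xi$ in total variation.*
2. *For some channels $S_i$, passing the $\xi_i$ independently through the $S_i$ gives a law within $\varepsilon$ of the law of $Y$ in total variation.*
3. *$|C_s(Y)-C_s(\xi)|\le\varepsilon$ for every $s$.*

A *quadratic map* $Q(x,g)$ is a finite list of real polynomials of total degree at most two in the coordinates of $x$ and $g$ together. For $\tau>0$, let $P^Q_{x,\tau}$ be the law of $Q(x,g)$ when $g\sim N(0,\tau^2I)$. The central construction is the following.

**Theorem 5 (Quadratic Channels).** *Let $\mathcal X\subset\mathbb R^p$ be compact, let $f$ be a continuous map from $\mathcal X$ to a finite set, and let $B\ge1$ and $\varepsilon>0$. There is a quadratic map $Q$ such that*
$$
\Big|\,\|P^Q_{x,\tau}-P^Q_{x',\tau}\|-\mathbf 1\{f(x)\ne f(x')\}\Big|\le\varepsilon
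$$
*for all $x,x'\in\mathcal X$ and $\tau\in[1/B,B]$.*

Finally, the interior in Theorem 3 cannot be replaced by the whole region.

**Proposition 1.** *For $n\ge3$, there is an entropy vector that is not attained by any tuple whose coordinates are quadratic forms in zero-mean jointly Gaussian variables.*

### B. Proof of Main Results

We assume Theorem 5 throughout this subsection. Let $W$ be a random vector, $f$ a finite-valued function, and $\Phi$ a channel with output law $\Phi(w)$ on input $w$. With $W'$ an independent copy of $W$, define
$$
\operatorname{err}(\Phi)=\mathbb E\,\Big|\,\|\Phi(W)-\Phi(W')\|-\mathbf 1\{f(W)\ne f(W')\}\Big| .
$$
Closeness in total variation does not by itself control information quantities on continuous alphabets. The first lemma gives the needed control when the channel inputs are held fixed.

**Lemma 2 (Continuity).** *Fix $W=(W_1,\dots,W_n)$ with $C(W)$ finite, and fix finite-valued $\eta_i=f_i(W_i)$. Let $Y$ be obtained by passing the $W_i$ independently through channels $\Phi_i$. Along any sequence of channels with $\operatorname{err}(\Phi_i)\to0$ for all $i$, properties 1–3 of Theorem 4 hold with $\eta$ in place of $\xi$ and with errors tending to zero.*

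*Proof.* Discard values of $\eta_i$ that have probability zero, and let $S_i(a)$ be the law of $Y_i$ given $\eta_i=a$. By convexity of the distance,
$$
e_i:=\mathbb E\|\Phi_i(W_i)-S_i(\eta_i)\|\le\frac{\operatorname{err}(\Phi_i)}{\min_a\mathbb P(\eta_i=a)}\longrightarrow0 .
$$
The triangle inequality, averaged over $f_i(W_i)=a$ and $f_i(W_i')=b$, then gives $\|S_i(a)-S_i(b)\|\to1$ for $a\ne b$. Under $S_i(a)$, the maximum likelihood decoder $D_i$ errs with probability at most $\sum_{b\ne a}(1-\|S_i(a)-S_i(b)\|)$. Therefore
$$
\mathbb P(D_i(Y_i)\ne\eta_i)\longrightarrow0, \tag{3}
$$
which proves property 1. Replacing each $\Phi_i(W_i)$ by $S_i(\eta_i)$ changes the joint output law by at most $\sum_ie_i$, which proves property 2. Both estimates remain valid for any input law with the same marginals as $W$.

For property 3 we may take $s=\mathcal N$, since the argument applies equally to a subtuple. Let $P$ be the law of $W$ and $\Pi$ the product of its marginals. For the rest of the proof, expectations refer to the experiment in which $W\sim\Pi$ and $Y$ is produced by the channels. Put
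$$
L=\frac{dP}{d\Pi}(W),\qquad \bar L=\mathbb E[L\mid\eta],\qquad \Lambda=\mathbb E[L\mid Y].
$$
The total correlations of the original tuples $\eta$ and $Y$ are $\mathbb E[\bar L\log\bar L]$ and $\mathbb E[\Lambda\log\Lambda]$, respectively.

Under the input law $\bar L\Pi$, the tuple $\eta$ has the same law as under $P$. Given $\eta$, the $W_i$ are independent, each with its original conditional law given $\eta_i$. Hence $\bar L\Pi$ has the same marginals as $P$, and the two resulting output laws are within $2\sum_ie_i$ of each other. Their densities with respect to the output law under $\Pi$ are $\mathbb E[\bar L\mid Y]$ and $\Lambda$. It follows that
$$
\mathbb E\big|\Lambda-\mathbb E[\bar L\mid Y]\big|\longrightarrow0 .
$$
Since $\bar L$ is a fixed bounded function of $\eta$, (3) gives $\mathbb E|\mathbb E[\bar L\mid Y]-\bar L|\to0$. Thus $\mathbb E|\Lambda-\bar L|\to0$.

The function $\varphi(t)=1+t\log t$ is nonnegative and convex, so
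$$
0\le\varphi(\Lambda)\le\mathbb E[\varphi(L)\mid Y].
$$
The variable $\varphi(L)$ is integrable and its law does not depend on the channels. Its conditional expectations are therefore uniformly integrable, and so are the variables $\varphi(\Lambda)$. We conclude that $\mathbb E\varphi(\Lambda)\to\mathbb E\varphi(\bar L)$. ∎

Next we put the channel of Theorem 5 into the form (1).

**Lemma 3 (Two Squares Suffice).** *Let $W$ be a nondegenerate Gaussian vector in $\mathbb R^2$. Let $f$ be finite-valued, locally constant outside finitely many lines through the origin, and such that $f(cw)=f(w)$ for $c\ne0$. There are channels with arbitrarily small $\operatorname{err}$ that have two further properties:*

1. *On input $w$, each output coordinate is a sum of two squares of linear forms in $w$ and independent standard Gaussians. The zero form is allowed.*
2. *The output has a density, and its differential entropy is bounded below uniformly in $w$.*

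*Proof.* We modify the channel in three steps and then bound the entropy.

*a) Homogenization.* Fix $\varepsilon>0$. Let $g_0$ be standard Gaussian and put $\tau=1/|g_0|$. Choose $B$, and a compact set $\mathcal X=-\mathcal X$ avoiding the exceptional lines, such that
$$
\mathbb P\big(\tau\in[1/B,B],\ \tau W\in\mathcal X\big)\ge1-\varepsilon .
$$
Take $Q$ from Theorem 5. With $g$ a standard Gaussian vector, let $\Phi^0$ output $g_0^2$ and
$$
(q_j)_j=g_0^2\,Q(w/g_0,\ g/g_0).
$$
Each $q_j$ is a homogeneous quadratic form in $(w,g_0,g)$. The output determines $\tau$. Given $\tau$, the vector $(q_j)/g_0^2$ has law
$$
\tfrac12\big(P^Q_{\tau w,\tau}+P^Q_{-\tau w,\tau}\big).
$$
Suppose that $\tau\in[1/B,B]$ and $\tau w,\tau w'\in\mathcal X$. Since $f(\pm\tau w)=f(w)$, this mixture is within $\varepsilon/2$ of $P^Q_{\tau w,\tau}$, and likewise for $w'$. The distance between the two mixtures is then within $2\varepsilon$ of $\mathbf 1\{f(w)\ne f(w')\}$. Averaging over $\tau,W,W'$ gives $\operatorname{err}(\Phi^0)\le4\varepsilon$.

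*b) Splitting the forms.* For $\beta>0$, let $\Phi^\beta$ output $g_0^2$ and $(q_j+\beta g_0e_j)_j$, where the $e_j$ are new standard Gaussians. This is a degraded version of $\Phi^0$, and $\Phi^\beta(w)\to\Phi^0(w)$ weakly as $\beta\to0$. Data processing and lower semicontinuity give
$$
\|\Phi^\beta(w)-\Phi^\beta(w')\|\longrightarrow\|\Phi^0(w)-\Phi^0(w')\| .
$$
By dominated convergence, we can fix $\beta>0$ with $\operatorname{err}(\Phi^\beta)\le5\varepsilon$.

Write $q_j=\sum_{k\ge1}\sigma_{jk}\ell_{jk}^2$ as a finite sum, with signs $\sigma_{jk}$ and linear forms $\ell_{jk}$. For $k\ge1$, let the $m_{jk}$ be new independent $N(0,M^2)$ variables. Put
$$
\ell_{j0}=0,\qquad m_{j0}=\sum_{k\ge1}\sigma_{jk}m_{jk}-\beta e_j .
$$
Consider the channel that outputs $g_0^2$ and
$$
y_{jk}=\ell_{jk}^2+g_0m_{jk},\qquad k\ge0. \tag{4}
$$
We have $\sum_{k\ge1}\sigma_{jk}y_{jk}-y_{j0}=q_j+\beta g_0e_j$. Up to an invertible linear map, the output is thus that of $\Phi^\beta$ together with $(y_{jk})_{k\ge1}$.

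Given $(g_0,g,e)$, this last vector is Gaussian with covariance $g_0^2M^2I$ and a mean that does not depend on $M$. As $M\to\infty$, its distance from $N(0,g_0^2M^2I)$ tends to zero. Appending noise with the latter law, which depends only on the output $g_0^2$, does not change distances between output laws. Hence we can fix $M$ so that the channel (4) has error at most $6\varepsilon$.

*c) Completing the squares.* Keep the output $g_0^2$, and replace each $y_{jk}$ by
$$
\ell_{jk}^2+\Big(\lambda g_0+\frac{m_{jk}}{2\lambda}\Big)^2
=y_{jk}+\lambda^2g_0^2+\frac{m_{jk}^2}{4\lambda^2}. \tag{5}
$$
This channel has property 1. Subtracting $\lambda^2g_0^2$ from these coordinates is an invertible operation on its output.

The Gaussian vector $m=(m_{jk})_{k\ge0}$ is nondegenerate because $\beta>0$, and it is independent of $(g_0,g)$. For $g_0\ne0$, the coordinatewise map $m\mapsto g_0m+m^2/(4\lambda^2)$ is injective on the cube $|m_{jk}|<2\lambda^2|g_0|$. As $\lambda\to\infty$, it converges to $m\mapsto g_0m$, together with its derivative, uniformly on compact sets. By change of variables and Scheffé's lemma, the image laws converge in total variation. Thus for large $\lambda$ the channel (5) has error at most $7\varepsilon$.

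*d) Entropy.* Let $Z$ be a nondegenerate Gaussian vector. Taking absolute values loses at most $\log2$ of entropy per coordinate, so a change of variables gives
$$
h\big((Z_k^2)_k\big)\ge h(Z)+\sum_k\mathbb E\log|Z_k| . \tag{6}
$$
For a fixed covariance, the right side is finite and is smallest when the mean is zero. Given $(g_0,g)$, the outputs (5) are a translate of such a vector of squares, with a covariance that does not depend on $(w,g_0,g)$. Since $h(g_0^2)$ is finite, property 2 follows from the chain rule and the fact that conditioning reduces entropy. ∎

*Proof of Theorem 4.* Let $\omega$ be standard Gaussian in $\mathbb R^2$. Partition the real line into intervals whose probabilities under the law of $\omega_1/\omega_2$ are the probabilities of the atoms of $\xi$. This realizes $\xi_i=f_i(\omega)$ with functions $f_i$ as in Lemma 3.

Put $W_i=\omega+\delta N_i$, with independent standard Gaussian vectors $N_i$, and let $\eta_i=f_i(W_i)$. As $\delta\to0$ we have $\mathbb P(\eta\ne\xi)\to0$. Since the alphabets are finite, also $C(\eta)\to C(\xi)$. Fix $\delta>0$ small enough that both errors are below $\varepsilon/2$. The Gaussian vector $W$ is nondegenerate, so $C(W)$ is finite.

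Pass the $W_i$ independently through channels from Lemma 3. Every output coordinate has the form (1). The outputs have finite second moments, so $h(Y_s)<\infty$. Moreover,
$$
h(Y_s)\ge h(Y_s\mid W)=\sum_{i\in s}h(Y_i\mid W_i)>-\infty .
$$
Appending independent squared Gaussians makes the lengths equal and affects none of properties 1–3. Hence $Y$ is a Gaussian energy tuple. With $\delta$ fixed, let the errors of the channels tend to zero and apply Lemma 2. ∎

To pass from density to exact attainment, let $\mathcal S$ be the set of vectors $C(Y)$ of Gaussian energy tuples. It is closed under addition, because independent tuples can be concatenated.

**Lemma 4.** *Every neighborhood of the origin contains a nonempty open subset of $\mathbb R^{2^n-n-1}$ that lies in $\mathcal S$.*

*Proof.* Let $\iota(t)$ be the mutual information between the squares of two standard Gaussians with correlation $t\in[0,1)$. Their absolute values have likelihood ratio
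$$
(1-t^2)^{-1/2}\exp\Big(-\frac{t^2(x^2+y^2)}{2(1-t^2)}\Big)\cosh\frac{txy}{1-t^2}
$$
with respect to independence, so $\iota$ is continuous by dominated convergence. We have $\iota(0)=0$. For $t>0$ we have $\iota(t)>0$, because the squares have covariance $2t^2$.

For $s=\{i_1<\dots<i_k\}$ with $k\ge2$, take standard Gaussians in which $W_{i_a}$ and $W_{i_b}$ have correlation $t^{|a-b|}$. Let the remaining $W_i$ be independent of everything else, and put $Y_i=W_i^2$. By (6), this is an energy tuple.

The $W_{i_a}$ form a Markov chain. So do their squares, because the law of $W_{i_{a+1}}^2$ given $W_{i_a}$ depends only on $W_{i_a}^2$. Therefore, if $\chi$ is the indicator vector of $u\subseteq\mathcal N$,
$$
C_u(Y)=\sum_{a<b}\iota(t^{b-a})\,\chi_{i_a}\chi_{i_b}\prod_{a<c<b}(1-\chi_{i_c}).
$$
Call the resulting vector $v_s(t)$. As a multilinear polynomial in $\chi$, it involves only the variables indexed by $s$. Its coefficient of $\prod_{i\in s}\chi_i$ is $(-1)^k\iota(t^{k-1})$. By triangularity, the vectors $v_s(t_0)$, $|s|\ge2$, form a basis for each $t_0\in(0,1)$.

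The compact set
$$
\mathcal A=\Big\{\sum_sv_s(t_s):0\le t_s\le t_0\Big\}
$$
lies in $\mathcal S$ and shrinks to the origin as $t_0\to0$. It remains to show that it has an interior point. This is an instance of a known fact on sums of continua [17], and we include a short proof.

Extend each path from $[0,t_0]$ to $\mathbb R$ by $\tilde v_s(t+t_0)=\tilde v_s(t)+v_s(t_0)$. The continuous map $(t_s)\mapsto\sum_s\tilde v_s(t_s)$ differs from an invertible linear map by a bounded function. By Brouwer's fixed point theorem it is onto. Countably many translates of $\mathcal A$ thus cover the whole space, and Baire's theorem gives an interior point. ∎

*Proof of Theorem 3.* Let $\mathcal K$ be the closure of the set of vectors $C(\xi)$ with $\xi$ finite-valued. Lemma 1 and Theorem 4 give $\overline{\mathcal S}=\mathcal K$.

Multiplying $Y_i$ by $c>0$ preserves the form (1) and all total correlations, and it adds $T\log c$ to $h_i$. In the coordinates (2), therefore, $\mathcal E_n=\mathbb R^n\times\mathcal S$. Using Lemma 1 again,
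$$
\mathbb R^n\times\mathcal K=\overline{\mathcal E_n}\subseteq\Gamma_n^c\subseteq\mathbb R^n\times\mathcal K .
$$
This proves the density assertion.

Now let $v\in\operatorname{int}\mathcal K$. By Lemma 4, there is a nonempty open set $\mathcal O\subseteq\mathcal S$ so close to the origin that $v-\mathcal O\subseteq\mathcal K$. The open set $v-\mathcal O$ meets $\mathcal S$ by density. Hence $v\in\mathcal S+\mathcal O\subseteq\mathcal S$. ∎

*Proof of Proposition 1.* Write all coordinates as forms $g^tAg$, with $A$ symmetric and $g$ a standard Gaussian vector. The Craig–Sakamoto theorem [18] states that $g^tAg$ and $g^tA'g$ are independent if and only if $AA'=0$.

Let $\mathcal H_i$ be the span of the ranges of the matrices belonging to $Y_i$. If the $Y_i$ are pairwise independent, the $\mathcal H_i$ are mutually orthogonal. Each $Y_i$ depends only on the projection of $g$ onto $\mathcal H_i$, so the $Y_i$ are mutually independent. Thus $C_{12}=C_{13}=C_{23}=0$ forces $C_{123}=0$.

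On the other hand, take two independent fair bits and their sum modulo two, and add independent uniform noise on $[0,1)$ to each. This continuous triple has $C_{12}=C_{13}=C_{23}=0$ and $C_{123}=\log2$. For $n>3$, append independent variables. ∎

## IV. Quadratic Channels That Reveal a Prescribed Function

We now prove Theorem 5. The basic component is a test that detects inputs in one compact set and reveals almost nothing about inputs in another.

**Lemma 5 (One-Sided Test).** *Let $A,F\subset\mathbb R^d$ be disjoint compact sets, and let $B\ge1$ and $\varepsilon>0$. There are a quadratic map $Q(z,g)$, a Borel set $\Omega$, and probability measures $\nu_\tau$ such that, for all $\tau\in[1/B,B]$:*

1. *If $z\in A$, then $P^Q_{z,\tau}(\Omega)\ge1-\varepsilon$.*
2. *If $z\in F$, then $P^Q_{z,\tau}(\Omega)\le\varepsilon$ and $\|P^Q_{z,\tau}-\nu_\tau\|\le\varepsilon$.*

*Proof.* See the Appendix. ∎

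We say that the test *accepts* when its output lies in $\Omega$. A test that accepts may disclose its entire input, so it cannot be applied to $x$ directly. Instead we draw many random tables and wait until exactly one of them happens to be a shifted table of $f$. An entry of a table is disclosed only when all the *other* tables are incorrect. We first describe this as an ideal experiment and then implement it by a quadratic map.

### A. An Ideal Experiment

It is enough to treat $f:\mathcal X\to\{\pm1\}$. A general $f$ is equivalent to finitely many binary functions, and their maps can be concatenated with independent noise.

The two level sets of $f$ are disjoint and compact. Hence there are $\kappa>0$ and a Borel extension $f:\mathbb R^p\to\{\pm1\}$ such that
$$
f(x')=f(x)\qquad\text{whenever }x\in\mathcal X,\ |x'-x|\le\kappa. \tag{7}
$$
Fix $\alpha\in(0,1)$. All choices below are uniform over $x\in\mathcal X$ and $\tau\in[1/B,B]$.

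Let $u\sim N(0,\tau^2\rho^2I_p)$, with $\rho$ so large that the laws of $x+u$ and $u$ are within $\alpha$. Choose disjoint nonempty Borel sets $J_1,\dots,J_m$, each of diameter at most $\kappa$, whose union contains $x+u$ with probability at least $1/2$. Pick points $c_a\in J_a$.

A *candidate* is a vector $(u,t_1,\dots,t_m)$, where the $t_a$ are independent $N(0,\tau^2)$ variables, independent of $u$. Call it *good* if
$$
t_a\,f(c_a-u)>0\qquad\text{for all }a,
$$
and *bad* otherwise. This condition does not involve $x$.

Whatever the value of $u$, a candidate is good with probability $\gamma=2^{-m}$. Conditioned on its being good, $u$ and the magnitudes $|t_a|$ remain independent and keep their original laws. By (7), a good candidate satisfies
$$
x+u\in J_a\quad\Longrightarrow\quad t_a=f(x)\,|t_a|. \tag{8}
$$

A *round* uses $k=\lceil1/(\alpha\gamma)\rceil$ independent candidates $\zeta_j=(u_j,t_{j1},\dots,t_{jm})$. For $j\le k$, $a\le m$ and $b=\pm1$, define
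$$
Z_{ja}=\big(x+u_j,\ t_{ja},\ (\zeta_l)_{l\ne j}\big),\qquad
E_{ab}=J_a\times\{t:bt>0\}\times\{\text{bad candidates}\}^{k-1}.
$$
The *record* with label $(j,a,b)$ equals $Z_{ja}$ if $Z_{ja}\in E_{ab}$, and is blank otherwise. There are three cases.

1) *At least two candidates are good.* Every list $(\zeta_l)_{l\ne j}$ contains a good candidate, so all records are blank.

2) *Exactly one candidate $\zeta_j$ is good.* This has probability $p_1=k\gamma(1-\gamma)^{k-1}$. Only records with first label $j$ can be nonblank. By (8), the records of the round are a fixed function of
$$
j,\quad f(x),\quad x+u_j,\quad(|t_{ja}|)_a,\quad(\zeta_l)_{l\ne j}.
$$
Given this case and the index $j$, the vector $u_j$ has its original law and is independent of the last two items. Replacing $x$ by an $x'$ with $f(x')=f(x)$ therefore changes the conditional law of the records by at most $2\alpha$. Some record is nonblank with conditional probability at least $1/2$, and every nonblank record has $b=f(x)$.

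3) *No candidate is good.* Here the records may disclose $x$. This has probability
$$
p_0=(1-\gamma)^k\le\frac{p_1}{k\gamma}\le\alpha p_1 .
$$

Run $N=\lceil\alpha^{-1/2}/p_1\rceil$ independent rounds, so that $\alpha^{-1/2}\le Np_1\le2\alpha^{-1/2}$. Let $O_{x,\tau}$ be the law of all the records. If $f(x)=f(x')$, then
$$
\|O_{x,\tau}-O_{x',\tau}\|\le N(p_0+2\alpha p_1)\le6\sqrt\alpha. \tag{9}
$$
Also, some record is nonblank and all nonblank records have $b=f(x)$, except with probability at most
$$
Np_0+(1-p_1/2)^N\le2\sqrt\alpha+e^{-1/(2\sqrt\alpha)}. \tag{10}
$$

### B. Proof of Theorem 5

There are $H=2Nkm$ records in all. Each $Z_{ja}$ is a linear function of $x$ and of independent $N(0,\tau^2)$ variables, with coefficients that do not depend on $\tau$. For fixed $x$ it is a nondegenerate Gaussian vector. As $(x,\tau)$ ranges over $\mathcal X\times[1/B,B]$, its densities are bounded by a single integrable function.

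By inner regularity, there are therefore compact sets $A_{ab}\subseteq E_{ab}$ and $F_{ab}\subseteq E_{ab}^c$ such that
$$
\mathbb P(Z_{ja}\notin A_{ab}\cup F_{ab})\le\alpha/H
$$
for all $(x,\tau)$. For each record, apply to $Z_{ja}$ the test of Lemma 5 for $(A_{ab},F_{ab})$, with error $\alpha/H$ and fresh noise. Let $Q$ be the list of all the test outputs. Since the $Z_{ja}$ are linear, $Q$ is a quadratic map.

The output of $Q$ can be simulated from the records and $\tau$, without knowing $x$. For a nonblank record, run the test on the recorded vector. For a blank record, sample from the measure $\nu_\tau$ of that test. With probability at least $1-\alpha$, every test input lies in its set $A_{ab}\cup F_{ab}$. For such values of the candidates, the real and simulated conditional laws are within $H\cdot\alpha/H=\alpha$. The simulation error is thus at most $2\alpha$, and (9) gives
$$
\|P^Q_{x,\tau}-P^Q_{x',\tau}\|\le6\sqrt\alpha+4\alpha\qquad\text{if }f(x)=f(x').
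$$

With probability at least $1-2\alpha$, the tests that accept are exactly those with nonblank records. Let $\Omega_b$ be the set of outputs for which some test accepts and all accepting tests have last label $b$. The sets $\Omega_{+1}$ and $\Omega_{-1}$ are disjoint. By (10),
$$
P^Q_{x,\tau}(\Omega_{f(x)})\ge1-\theta,\qquad\theta=2\alpha+2\sqrt\alpha+e^{-1/(2\sqrt\alpha)} .
$$
Hence $\|P^Q_{x,\tau}-P^Q_{x',\tau}\|\ge1-2\theta$ if $f(x)\ne f(x')$. Taking $\alpha$ small proves the theorem. ∎

## V. Discussions and Conclusions

We have shown that sums of two squares of jointly Gaussian variables, in vectors of unrestricted length, attain every interior point of the continuous entropy region for any number of variables. In particular, the additional linear inequalities obeyed by Gaussians for $n\ge4$ all fail for this class.

The class is still governed by principal minors. For $\lambda_{i,k}\ge0$, let $\Delta$ be the diagonal matrix with $\lambda_{i,k}$ in the two positions belonging to $U_{i,k}$ and $V_{i,k}$. Then
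$$
\mathbb E\exp\Big(-\sum_{i,k}\lambda_{i,k}Y_{i,k}\Big)=\det(I+2\Delta R)^{-1/2}.
$$
This determinant is a specialization of the multilinear form of [1, Sec. IV-B], whose coefficients are the principal minors of $R$. The principal minors of positive semidefinite matrices thus parametrize the whole interior of the entropy region. They do so through this Laplace transform, and the entropies are in general no longer logarithms of minors.

The result does not give a list of inequalities describing $\Gamma_n^c$, and the lengths $T$ in the construction are very large. We have not determined how $T$ must grow with the accuracy, nor the region of the normalized vectors $h/T$ itself. We also do not know whether one square per coordinate is enough, that is, whether the coordinatewise absolute values of jointly Gaussian vectors already generate $\Gamma_n^c$.

## Appendix: Proof of Lemma 5

If $A$ or $F$ is empty, a constant map suffices, so assume that both are nonempty. Below, $C$ denotes positive constants that depend only on $A,F,B,d$. For small $\delta>0$, put
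$$
D=4(d+1),\qquad M=\delta^{-d},\qquad K=\big\lceil D\log_2(M/\sqrt\delta)\big\rceil .
$$
Then $K$ is of order $\log(1/\delta)$, and
$$
(M/\sqrt\delta)^D\le2^K\le2(M/\sqrt\delta)^D. \tag{11}
$$

*1) A test for one point.* Fix $a\in A$. Let $r_1,\dots,r_K$ be independent $N(0,\tau^2M^2I_D)$ vectors. Let $G$ be an independent $D\times d$ matrix with independent $N(0,\tau^2)$ entries. Output
$$
V=(r_jr_j^t)_{j\le K},\qquad y=\sum_{j=1}^Kr_j+G(z-a). \tag{12}
$$
This is a quadratic map. The list $V$ determines each $r_j$ up to sign, and given $V$ the signs are independent and uniform. The test accepts if $y$ is within distance $\delta^{3/4}$ of one of the $2^K$ sums $\sum_j\pm r_j$. This set of sums is determined by $V$.

The term $G(z-a)$ has law $N(0,\sigma^2I_D)$ with $\sigma=\tau|z-a|$. Choose $\sigma_0\in(0,1)$ such that $\sigma\in[\sigma_0,1/\sigma_0]$ whenever $a\in A$, $z\in F$ and $\tau\in[1/B,B]$.

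*2) Acceptance probabilities.* If $|z-a|\le\delta$, Markov's inequality bounds the probability of rejection by
$$
\mathbb P\big(|G(z-a)|>\delta^{3/4}\big)\le C\delta^{1/2}. \tag{13}
$$
Now let $z\in F$. For the sum with all signs positive, the difference $y-\sum_jr_j$ is a spherical Gaussian vector with variance at least $\sigma_0^2$ per coordinate. For any other choice of signs, the difference is a spherical Gaussian vector with variance at least $4\tau^2M^2$ per coordinate. By a union bound and (11), the probability of acceptance is at most
$$
C\delta^{3D/4}+C\,2^K(\delta^{3/4}/M)^D\le C\delta^{D/4}=C\delta^{d+1}. \tag{14}
$$

*3) The output law for $z\in F$.* Let $p_\sigma(y\mid V)$ be the conditional density of $y$. Its Fourier transform is
$$
e^{-\sigma^2|t|^2/2}\prod_{j=1}^K\cos(t\cdot r_j).
$$
Let $\mu_\tau$ be the law of (12) with $G(z-a)$ replaced by an $N(0,I_D)$ vector. It does not depend on $z$. We have
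$$
\big|e^{-\sigma^2|t|^2/2}-e^{-|t|^2/2}\big|\le C|t|^2e^{-\sigma_0^2|t|^2/2},
\qquad
\mathbb E\cos^2(t\cdot r_j)=\frac{1+e^{-2\tau^2M^2|t|^2}}2 .
$$
Plancherel's identity and independence give
$$
\mathbb E\int|p_\sigma-p_1|^2\,dy\le C\int\Big(\frac{1+e^{-2\tau^2M^2|t|^2}}2\Big)^K|t|^4e^{-\sigma_0^2|t|^2}\,dt .
$$
The region $|t|\le K/M$ contributes at most $C(K/M)^{D+4}$. Outside it, the first factor of the integrand is at most $2^{-K}(1+e^{-2K^2/B^2})^K\le C2^{-K}$. Hence
$$
\mathbb E\int|p_\sigma-p_1|^2\,dy\le C\big((K/M)^{D+4}+2^{-K}\big).
$$

Under either law, $y$ is a zero-mean Gaussian vector with variance at most $CKM^2$ per coordinate. It lies outside the ball of radius $K^2M$ with probability at most $Ce^{-K^3/C}$. The marginal law of $V$ is the same in both cases. Applying the Cauchy–Schwarz inequality inside the ball and using (11), we bound the distance between the law of (12) and $\mu_\tau$ by
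$$
\begin{aligned}
&C(K^2M)^{D/2}\big((K/M)^{(D+4)/2}+2^{-K/2}\big)+Ce^{-K^3/C}\\
&\qquad\le CK^{2D}\big(M^{-2}+\delta^{D/4}\big)+Ce^{-K^3/C}
\le CK^{2D}\delta^{d+1}
\end{aligned} \tag{15}
$$
for all sufficiently small $\delta$.

*4) Covering $A$.* Choose at most $C\delta^{-d}$ points of $A$ such that every point of $A$ is within $\delta$ of one of them. Concatenate their tests, using independent noise. Let $\Omega$ be the set of outputs on which at least one test accepts, and let $\nu_\tau$ be the corresponding product of copies of $\mu_\tau$.

For $z\in A$, (13) bounds the probability of rejection by $C\delta^{1/2}$. For $z\in F$, (14) bounds the probability of acceptance by $C\delta$, and (15) bounds the distance from $\nu_\tau$ by $CK^{2D}\delta$. All three bounds tend to zero as $\delta\to0$. ∎
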